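# Aggregating Electric Vehicle Flexibilities in Unit Commitment Models with Cuts Fixed in Advance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Unit Commitment (UC) models often represent a fleet of Electric Vehicles (EVs) by adding up the bounds of its vehicles along a few fixed directions. This admits profiles that the fleet cannot follow, while the exact description over $T$ time steps uses up to $2^{T+1}-2$ cuts. We determine how accurate a short list of directions can be when it is fixed before the fleet is known. Every profile satisfying the $T(T+1)$ cuts on time intervals can be split among the vehicles, with all energy bounds respected, once each power range is widened by the factor $\Gamma^*=4.5911\ldots$. This holds for every fleet and horizon. Any smaller factor requires $\exp(T^{\Omega(1)})$ directions, and any constant factor requires $\Omega(T^2)$. If each charging session has a prescribed energy, plug-in times are respected too. If energy can be moved between sessions, no list of fewer than $2^{T-1}-1$ directions guarantees this.

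## I. INTRODUCTION

### A. Context

Power systems with a large renewable share will rely on the controlled charging of millions of EVs. A UC model cannot carry one set of variables per vehicle, so it needs a description of the total power that the fleet can draw. The possible totals form the Minkowski sum of the individual constraint sets.

Arvis, Beaude, Gast, Gaubert and Gaujal [1] contrast two descriptions of this sum. The *naive* one adds up $4T$ bounds per vehicle and is only a relaxation. The exact one is a generalized polymatroid, with two inequalities for each nonempty set of time steps. Their algorithm passes from the first towards the second by submodular minimization, and generates up to several hundred thousand cuts on weekly instances.

Naive aggregation has one advantage: its directions do not depend on the data. Each vehicle reports a few numbers once, fleets are merged by addition, and the result serves every UC instance. We therefore ask: **if the cuts must be chosen before the fleet is known, which ones should be chosen, and how much is lost?**

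### B. Contribution

We measure the loss by the factor by which the power ranges must be widened to deliver every profile that passes the cuts. Energy bounds are never relaxed. Let
$$\beta^*\ln\beta^*=\beta^*+1,\qquad \beta^*=3.5911\ldots,\qquad \Gamma^*=1+\beta^*.$$

We show that the cuts on time intervals achieve the factor $\Gamma^*$ for every fleet in the model of [1] (Theorem 1). This bounds the UC cost after a single solve, even with nonconvex production units, and yields an inner approximation with a guaranteed ratio (Corollary 1).

We then show that this choice is optimal in two senses. No list of polynomial or quasi-polynomial length achieves a constant below $\Gamma^*$ (Theorem 2). No list of length $o(T^2)$ achieves any constant, and naive aggregation loses a factor $\Omega(T)$ (Proposition 2).

When energy can be carried between sessions, the widening in Theorem 1 also applies to unplugged hours. Only an exponentially long list can avoid this (Proposition 3).

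### C. Related work

Barot and Taylor [2] introduced outer approximations of load aggregates that sum right-hand sides over common directions. Wen et al. [3] derived the exact exponential description and proposed truncations of it, one of which keeps the interval constraints. The interval relaxation is therefore not new, but we know of no earlier bound on its error that is uniform over fleets and horizons. The generalized polymatroid structure is due to Mukhi et al. [4] and, independently, to Koshevoy (see [1]).

More recently, Xu et al. [5] used interval directions in inner approximations fitted by volume maximization. Elsaadany and Almassalkhi [6] proved realizability of a composite battery model when all devices share one power-to-energy ratio.

Two results from other fields are close in spirit. Bonifaci et al. [7] showed that an interval load test certifies schedulability on a constant number of processors, up to a speed factor of about two. The $K$-divisibility theorem of Brudnyi and Krugljak [8] gives a constant-factor splitting which corresponds to permanently connected batteries with constant symmetric bounds. That splitting enlarges energy bounds as well as power bounds, and does not cover plug-in windows.

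Our upper bound iterates the maximal scoring segments of Ruzzo and Tompa [9] between two thresholds, as in classical stopping-time arguments. The number $\Gamma^*$ is known as the optimal ratio of randomized search on a line [10], where a similar exponential randomization appears. Our lower bound uses a supermartingale of Azéma–Yor type [11].

### D. Organisation of the paper

Section II sets up the model, and Section III collects the facts we need on generalized polymatroids. Section IV proves the guarantee for interval cuts, and Section V proves the lower bounds. Section VI discusses the limits of these results.

## II. THE UC PROBLEM AND AGGREGATION BY FIXED CUTS

Let $\mathcal T=\{1,\dots,T\}$. Intervals of time steps are written $[i,j]$. We write $p(A)=\sum_{t\in A}p_t$, $\mathbf 1_A$ for the indicator of $A$, and $x_+=\max(x,0)$.

### A. Modeling production and EV flexibilities

For a set $\mathcal Q\subseteq\mathbb R^{\mathcal T}$ of fleet profiles, the UC value is
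$$v(\mathcal Q)=\inf\Big\{\sum_m c^m\cdot z^m\ \Big|\ \sum_m z^m=d+p,\ z^m\in\mathcal Z^m,\ p\in\mathcal Q\Big\},$$
where $d$ is the residual demand and $\mathcal Z^m$ is the constraint set of production unit $m$.

As in [1], vehicle $n\in\{1,\dots,N\}$ has a nonempty set $\mathcal P^n$ of schedules, given by finite power and energy bounds
$$\underline p^n_t\le p_t\le\overline p^n_t,\qquad \underline s^n_t\le p([1,t])\le\overline s^n_t\qquad(t\in\mathcal T).\tag{1}$$
Its support function is $h^n(y)=\max_{p\in\mathcal P^n}y\cdot p$. The exact aggregate is $\mathcal P=\sum_n\mathcal P^n$.

We call a vehicle a *session* with window $W$, an interval, if:

- its power bounds are constant on $W$ and zero elsewhere;
- its energy bounds fix $p([1,t])$ to zero for $t<\min W$, and to one prescribed value for $t\ge\max W$.

The remaining energy bounds are arbitrary. A user whose state of charge is prescribed at each departure is a Minkowski sum of sessions.

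Our main lower bounds use only the *elementary sessions*
$$\mathcal S(W,a,b)=\{p\mid p=0\text{ off }W,\ -b\le p_t\le a\text{ on }W,\ p(W)=0\},\qquad a,b\ge0.$$
Translation by $b\mathbf 1_W$ turns this into a charge-only vehicle with rating $a+b$ and energy need $b|W|$. Translations do not affect any of the inclusions studied below. If a set $B$ occupies a fraction $m$ of $W$, then
$$\max\{p(B)\mid p\in\mathcal S(W,a,b)\}=|W|\min\{am,\ b(1-m)\}.\tag{2}$$

### B. Aggregating along a template

**Definition 1.** A *template* is a finite set $\mathcal C\subset\mathbb R^{\mathcal T}$. The corresponding aggregate of a fleet is
$$\mathcal P^{\mathcal C}=\Big\{p\ \Big|\ y\cdot p\le\sum_n h^n(y)\ \text{ for all }y\in\mathcal C\Big\}\supseteq\mathcal P.$$

Naive aggregation with tight individual bounds uses the directions $\pm\mathbf 1_{\{t\}}$ and $\pm\mathbf 1_{[1,t]}$. The *interval template* consists of the $T(T+1)$ directions $\pm\mathbf 1_{[i,j]}$, and we denote its aggregate by $\mathcal P^{\rm int}$.

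The set $\mathcal P^{\rm int}$ is computed in $O(NT^2)$ operations. Indeed, (1) is a system of difference constraints on the cumulative energies. One forward and one backward pass make the energy bounds tight. With $\underline s^n_0=\overline s^n_0=0$, the shortest-path formula then gives
$$h^n(\mathbf 1_{[i,j]})=\min\{\overline p^n([i,j]),\ \overline s^n_j-\underline s^n_{i-1}\},$$
and similarly for $-\mathbf 1_{[i,j]}$.

**Definition 2.** Let $w^n=\max_t(\overline p^n_t-\underline p^n_t)$. For $\gamma\ge0$, let $\mathcal P^n_\gamma$ be defined by (1) with power bounds $\underline p^n_t-\gamma w^n$ and $\overline p^n_t+\gamma w^n$, and with the same energy bounds. Put $\mathcal P_\gamma=\sum_n\mathcal P^n_\gamma$. A template has *margin* $\gamma$ on a class of fleets if $\mathcal P^{\mathcal C}\subseteq\mathcal P_\gamma$ for every fleet in the class.

A margin $\gamma$ multiplies $w^n$ by $1+2\gamma$, so the factor $\Gamma^*$ corresponds to
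$$\gamma^*=\beta^*/2=1.7955\ldots$$
For a session, the energy bounds force all schedules in $\mathcal P^n_\gamma$ to vanish outside the window. Only the charger is then changed.

## III. GENERALIZED POLYMATROIDS AND A DUAL FORMULA

Sets of the form (1) and their Minkowski sums are generalized polymatroids [1], [4], [12, Ch. 14]. We use two consequences. First, every fleet satisfies
$$\mathcal P=\Big\{p\ \Big|\ \pm p(A)\le\sum_nh^n(\pm\mathbf 1_A)\ \text{ for all }A\subseteq\mathcal T\Big\}.\tag{3}$$
Second, the greedy algorithm gives
$$h^n(y)=\int_0^\infty h^n(\mathbf 1_{\{y>z\}})\,dz\qquad(y\ge0).\tag{4}$$

We extend vectors by zero to $\overline{\mathcal T}=[0,T+1]$. The *runs* of a set $Y\subseteq\mathcal T$ are the maximal intervals of $\overline{\mathcal T}$ contained in $Y$ (of sign $+$) or disjoint from $Y$ (of sign $-$). We call $Y$ *reduced for* $A$ if every run contains a step where $\mathbf 1_Y=\mathbf 1_A$.

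Fix a vehicle for which the zero schedule is feasible, and drop its index. Let $h_\gamma$ be the support function of its widened set, and put
$$\phi(y)=\sum_{t\in\mathcal T}\max\{\underline p_ty_t,\ \overline p_ty_t\},\qquad
\psi(y)=\sum_{t\in\mathcal T}\max\{\underline s_t(y_t-y_{t+1}),\ \overline s_t(y_t-y_{t+1})\}.$$
These are the support functions of the power constraints and, by summation by parts, of the energy constraints. Hence
$$h(g+y)\le\phi(g)+\psi(y).\tag{5}$$

**Lemma 1.** *For every $A\subseteq\mathcal T$ there is a set $Y$, reduced for $A$, with*
$$h_\gamma(\mathbf 1_A)=\phi(\mathbf 1_A-\mathbf 1_Y)+\gamma w\,|A\triangle Y|+\psi(\mathbf 1_Y).$$

*Proof.* By linear programming duality, $h_\gamma(\mathbf 1_A)$ is the minimum over $y\in\mathbb R^{\mathcal T}$ of
$$F(y)=\phi(\mathbf 1_A-y)+\gamma w\|\mathbf 1_A-y\|_1+\psi(y).$$
Since zero is feasible, each summand of $F$ is a nonnegative, positively homogeneous function of one scalar. Clipping the entries of $y$ to lie between $0$ and $1$ moves each such scalar towards zero, so it does not increase $F$. For the clipped vector, $F(y)=\int_0^1F(\mathbf 1_{\{y>z\}})\,dz$. Some indicator $\mathbf 1_Y$ is therefore optimal.

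Choose an optimal $Y$ with the fewest runs. A run on which $\mathbf 1_Y\ne\mathbf 1_A$ throughout would lie in $\mathcal T$. Flipping it would set some summands to zero, leave the others unchanged, and reduce the number of runs. So $Y$ is reduced. ∎

## IV. AGGREGATING EVs WITH INTERVAL CUTS

**Theorem 1.** *For every horizon and every fleet of the form (1),*
$$\mathcal P\subseteq\mathcal P^{\rm int}\subseteq\mathcal P_{\gamma^*}.$$

By (3), we must bound $p(A)$ for an arbitrary set $A$ using interval cuts alone. We will write $\mathbf 1_A$ as a random signed sum of intervals that suits all vehicles at once.

### A. Decomposing a set into signed intervals

Fix $A\subseteq\mathcal T$ and thresholds $0<\theta_-<\theta_+<1$. Put $\delta=\theta_+-\theta_-$, and define the additive scores
$$S_+(H)=|A\cap H|-\theta_+|H|,\qquad S_-(H)=\theta_-|H|-|A\cap H|.$$
They satisfy $S_+(H)+S_-(H)=-\delta|H|$.

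For a sign $\sigma$, a nonempty interval is *$\sigma$-heavy* if all its prefixes and suffixes have $S_\sigma\ge0$. The union of two intersecting $\sigma$-heavy intervals is $\sigma$-heavy: each of its prefixes is a disjoint union of at most one prefix of each, and likewise for suffixes. The maximal $\sigma$-heavy subintervals of any interval are thus disjoint.

Build a tree with root $\overline{\mathcal T}$, of sign $-$. The children of a node of sign $\sigma$ are its maximal $(-\sigma)$-heavy subintervals, and they have sign $-\sigma$. The endpoints of a node lie in $A$ if its sign is $+$, and outside $A$ otherwise. Children therefore avoid the endpoints of their parent, and the tree is finite. Let $\mathcal F$ be the set of non-root nodes, and let $\sigma_I$ be the sign of $I$.

A singleton $\{t\}$ is $+$-heavy if $t\in A$ and $-$-heavy otherwise. So the nodes containing $t$ form a chain of alternating signs, whose last sign is $+$ exactly when $t\in A$. This gives
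$$\mathbf 1_A=\sum_{I\in\mathcal F}\sigma_I\mathbf 1_I.\tag{6}$$

### B. Choosing the thresholds

Let $\ell=\ln\beta^*=1+1/\beta^*$ and $\kappa=1/(2\ell(1+\beta^*))$. Draw $\xi$ uniformly in $(-\ell,\ell)$ and set
$$\theta_+=\tfrac12+\kappa(\xi+1+e^{\xi}),\qquad\theta_-=\tfrac12+\kappa(\xi-1-e^{-\xi}).\tag{7}$$
Since $\ell(1+\beta^*)=\ell+1+\beta^*$, the threshold $\theta_+$ increases with $\xi$ from $\frac12$ to $1$, and $\theta_-$ from $0$ to $\frac12$. Replacing $\xi$ by $-\xi$ shows that $(\theta_-,\theta_+)$ and $(1-\theta_+,1-\theta_-)$ have the same law.

**Lemma 2.** *For $0\le m\le1$,*
$$\mathbb E\,\frac{(1-\theta_+)m+(\theta_+-m)_+\mathbf 1_{\{\theta_-<m\}}}{\delta}\le\gamma^*m.$$

*Proof.* We have $\delta=\kappa(1+e^\xi)(1+e^{-\xi})$, so
$$\int_{-\ell}^z\frac{d\xi}{\delta}=\frac1\kappa\Big(\frac1{1+e^{-z}}-\frac1{1+\beta^*}\Big),\qquad \mathbb E\frac1\delta=\beta^*-1.$$
Let $\Phi(m)=\mathbb E[(\theta_+-m)_+\mathbf 1_{\{\theta_-<m\}}/\delta]$. For $|z|\le\ell$,
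$$2\ell\,\Phi(\theta_-(z))=\int_{-\ell}^z\frac{\theta_+(\xi)-\theta_-(z)}{\delta(\xi)}\,d\xi.$$
Since $\theta_-'(z)=\kappa(1+e^{-z})$, the derivative of the right side is
$$1-\theta_-'(z)\int_{-\ell}^z\frac{d\xi}\delta=\frac{1+e^{-z}}{1+\beta^*}=2\ell\,\theta_-'(z).$$
As $\Phi(0)=0$, we get $\Phi(m)=m$ for $m\le\frac12$. Beyond $\frac12$ the function $\Phi$ is nonincreasing, so $\Phi(m)\le m$ throughout. Finally,
$$\mathbb E\frac{1-\theta_+}\delta=\tfrac12\,\mathbb E\frac1\delta-\Phi(\tfrac12)=\gamma^*-1.\qquad∎$$

### C. Stability of the decomposition

By Lemma 1, each vehicle replaces $A$ by its own set $Y$. The next result decomposes every such $Y$ along the tree of $A$. A *jump* of a vector is a nonzero difference between consecutive entries on $\overline{\mathcal T}$.

**Proposition 1.** *Let $Y$ be reduced for $A$, and draw the thresholds by (7). There are possibly empty intervals $\hat I\subseteq\mathcal T$, for $I\in\mathcal F$, such that:*

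*(a) $\sum_I\sigma_I\mathbf 1_{\hat I}=\mathbf 1_Y$, and every jump of $\sigma_I\mathbf 1_{\hat I}$ is a jump of $\mathbf 1_Y$ in the same direction;*

*(b) $\mathbb E\sum_I|I\triangle\hat I|\le(1+2\gamma^*)\,|A\triangle Y|$.*

*Proof.* **Construction.** In each run $G$ of $Y$, of sign $\sigma$, choose a subinterval maximizing $S_\sigma$, and call it the *anchor* of $G$. The maximum is positive because $Y$ is reduced. The anchor is $\sigma$-heavy, since deleting a prefix or suffix of negative score would improve it.

We define the *hulls* $\hat I$ from the root down, giving the root the hull $\overline{\mathcal T}$. Suppose that the hull of a node is a union of consecutive runs whose anchors all lie in that node. Each of these runs with sign opposite to the node has its anchor in exactly one child. Assign the run to that child. For a child $I$, let $\hat I$ be the smallest interval containing the runs assigned to it.

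If $\hat I$ is nonempty, its first and last runs have sign $\sigma_I$ and have their anchors in $I$. The anchors of the intermediate runs then lie in $I$ too, so the construction can continue. This also shows that siblings have disjoint hulls.

The hulls containing a step $t$ thus form a chain of alternating signs, ending with the sign of the run of $t$. This gives the identity in (a). The statement on jumps holds because $\hat I$ begins and ends with runs of sign $\sigma_I$. In particular, each jump of $\mathbf 1_Y$ comes from exactly one hull.

**An identity for the excess.** Put $g_I=\sigma_I(\mathbf 1_I-\mathbf 1_{\hat I})$. Let $N_t^\pm$ count the nodes with $g_I(t)=\pm1$. By (6) and (a), $N^+_t-N^-_t=\mathbf 1_A(t)-\mathbf 1_Y(t)$. Hence
$$\sum_I|I\triangle\hat I|=|A\triangle Y|+2E,\qquad E:=\sum_t\min(N_t^+,N_t^-).$$
We must show $\mathbb E E\le\gamma^*|A\triangle Y|$. Evaluate $\sum_t\big(N_t^+S_+(\{t\})+N_t^-S_-(\{t\})\big)$ first by steps and then by nodes. This gives
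$$\delta E=(1-\theta_+)|A\setminus Y|+\theta_-|Y\setminus A|-\sum_IS_{\sigma_I}(I\setminus\hat I)-\sum_IS_{-\sigma_I}(\hat I\setminus I).\tag{8}$$

The set $I\setminus\hat I$ is a disjoint union of a prefix and a suffix of $I$, possibly empty. Its score $S_{\sigma_I}$ is nonnegative, so the first sum can be dropped from an upper bound.

The set $\hat I\setminus I$ consists of a prefix of the first run of $\hat I$ and a suffix of the last run. Call these pieces *overhangs*. By (a), each run has at most one overhang on each side of its anchor. We can therefore bound the remaining terms of (8) run by run.

**The contribution of one run.** Let $G$ be a run of sign $-$, with anchor $J$. Let $G_l$ and $G_r$ be its parts to the left and right of $J$. Define
$$\mu(\theta)=\max_{J'}\big(\theta|J'|-|A\cap J'|\big),$$
the maximum being over all subintervals $J'$ of $G$, including the empty one.

Suppose that $G$ has a nonempty left overhang $H$, coming from a node $I$. Then $G_l\setminus H$ is a prefix of $I$, which is $-$-heavy. Thus $S_+(G_l\setminus H)\le-S_-(G_l\setminus H)\le0$, and so $-S_+(H)\le-S_+(G_l)$. The same holds on the right.

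Let $\tilde J$ be the union of $J$ with those of $G_l,G_r$ that contain a nonempty overhang. It is a subinterval of $G$. The overhangs of $G$ contribute to (8) at most
$$S_+(J)-S_+(\tilde J)\le\mu(\theta_+)-\mu(\theta_-)-\delta|J|.\tag{9}$$

The function $\mu$ is convex and piecewise linear. It vanishes for $\theta\le0$ and equals $\theta|G|-|A\cap G|$ for $\theta\ge1$. Therefore
$$\mu(\theta)=\sum_j\nu_j(\theta-m_j)_+,\qquad\nu_j>0,\quad0\le m_j\le1,\quad\sum_j\nu_jm_j=|A\cap G|,$$
where $\nu_j$ and $m_j$ do not depend on $\xi$. Almost surely $\theta_-$ differs from every $m_j$. In that case $|J|=\mu'(\theta_-)$, and the right side of (9) equals $\sum_j\nu_j(\theta_+-m_j)_+\mathbf 1_{\{\theta_-<m_j\}}$.

Add the term $(1-\theta_+)|A\cap G|$ of (8) and divide by $\delta$. The contribution of $G$ to $E$ is at most
$$\sum_j\nu_j\,\frac{(1-\theta_+)m_j+(\theta_+-m_j)_+\mathbf 1_{\{\theta_-<m_j\}}}{\delta}.$$
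By Lemma 2, its expectation is at most $\gamma^*|A\cap G|$.

For a run of sign $+$, replace $A$ by its complement and $(\theta_-,\theta_+)$ by $(1-\theta_+,1-\theta_-)$. This exchanges the two scores and preserves the law of the thresholds, so the same computation gives $\gamma^*|G\setminus A|$. Summing over the runs proves (b). ∎

*Proof of Theorem 1.* Translate each vehicle by one of its schedules, so that zero is feasible. Fix $A$ and build its random tree, which does not depend on the vehicles.

For one vehicle, take $Y$ from Lemma 1 with $\gamma=\gamma^*$, and take $\hat I$ and $g_I$ from Proposition 1. By (a), no jumps cancel, so $\sum_I\psi(\sigma_I\mathbf 1_{\hat I})=\psi(\mathbf 1_Y)$. Moreover, $\phi(g)$ is a linear form plus $\sum_t\frac12(\overline p_t-\underline p_t)|g_t|$, and $\sum_Ig_I=\mathbf 1_A-\mathbf 1_Y$. Hence
$$\sum_I\phi(g_I)\le\phi(\mathbf 1_A-\mathbf 1_Y)+\frac w2\Big(\sum_I|I\triangle\hat I|-|A\triangle Y|\Big).$$
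Together with (5) and (b), this gives
$$\mathbb E\sum_Ih(\sigma_I\mathbf 1_I)\le\phi(\mathbf 1_A-\mathbf 1_Y)+\gamma^*w|A\triangle Y|+\psi(\mathbf 1_Y)=h_{\gamma^*}(\mathbf 1_A).$$

Now let $p\in\mathcal P^{\rm int}$. By (6),
$$p(A)=\mathbb E\sum_I\sigma_Ip(I)\le\sum_n\mathbb E\sum_Ih^n(\sigma_I\mathbf 1_I)\le\sum_nh^n_{\gamma^*}(\mathbf 1_A).$$
The same argument for the fleet $(-\mathcal P^n)_n$ gives $-p(A)\le\sum_nh^n_{\gamma^*}(-\mathbf 1_A)$. By (3), applied to the widened fleet, $p\in\mathcal P_{\gamma^*}$. ∎

### D. Consequences for the UC problem

**Corollary 1.** *(i) For arbitrary production sets, $v(\mathcal P_{\gamma^*})\le v(\mathcal P^{\rm int})\le v(\mathcal P)$.*

*(ii) Suppose that every vehicle is a session, with a schedule $q^n\in\mathcal P^n$ that stays at least $\rho w^n$ away from both power bounds on its window, where $\rho>0$. Put $q=\sum_nq^n$, $\lambda=\rho/(\rho+\gamma^*)$ and $\mathcal Q=q+\lambda(\mathcal P^{\rm int}-q)$. Then*
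$$q+\lambda(\mathcal P-q)\subseteq\mathcal Q\subseteq\mathcal P.$$
*If the production sets are convex and compact and $v(\{q\})<\infty$, then*
$$v(\{q\})-v(\mathcal Q)\ge\lambda\big(v(\{q\})-v(\mathcal P)\big).$$

*Proof.* Part (i) and the first inclusion follow directly from Theorem 1. If $p^n\in\mathcal P^n_{\gamma^*}$, then $(1-\lambda)q^n+\lambda p^n$ satisfies the energy bounds and vanishes outside the window. It satisfies the power bounds on the window because $\lambda\gamma^*=(1-\lambda)\rho$. Theorem 1 thus gives $\mathcal Q\subseteq\mathcal P$. Convex combinations of UC solutions give $v(\mathcal Q)\le(1-\lambda)v(\{q\})+\lambda v(\mathcal P)$. ∎

In case (ii), one solve with $T(T+1)$ fleet constraints yields a profile that the *original* vehicles can follow. It secures a share of the attainable savings that is independent of $N$ and $T$.

## V. OPTIMALITY OF THE INTERVAL CUTS

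### A. No short template has a smaller margin

**Theorem 2.** *For every $0\le\gamma<\gamma^*$ there is $\alpha>0$ such that, for all large $T$, any template with margin $\gamma$ on fleets of elementary sessions has at least $\exp(T^\alpha)$ directions.*

The directions may be arbitrary real vectors. The hard fleets are built from a stopped random walk.

**Lemma 3.** *Let $0\le\gamma<\gamma^*$. There exist integers $K,L\ge1$, a stopped simple random walk $X$ with $X_0=0$, and processes $U,D$ with $U_0=D_0=0$, such that:*

- *the increments of $U$ and $D$ lie between $0$ and $L$;*
- *$U_{k+1}$ and $D_{k+1}$ are determined by the first $k$ steps;*
- *$-D_k\le X_k\le U_k$ for all $k$;*

*and*
$$\mathbb E(X_K)_+>\gamma\,\mathbb E\big[D_K\mathbf 1_{\{X_K>0\}}+U_K\mathbf 1_{\{X_K\le0\}}\big].\tag{10}$$

*Proof.* Fix $\beta$ with $\max(1,2\gamma)<\beta<\beta^*$. The function $f(x)=x\ln x/(1+x)$ increases for $x\ge1$, and $f(\beta^*)=1$. Choose $L$ so large that $\varepsilon_0:=1-1/L-f(\beta+1/L)>0$.

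Start provisionally from $U_0=D_0=L$, and let
$$U_{k+1}=U_k+\mathbf 1_{\{X_k=U_k\}},\qquad D_{k+1}=D_k+\mathbf 1_{\{X_k=-D_k\}}.$$
Freeze all three processes at the first time $\tau$ when $X\ge\beta D$ or $-X\ge\beta U$. Then $-D_k\le X_k\le U_k$. The process $U$ increases only when $U_k=X_k<\beta D_k$, so $U_k/D_k\le\beta+1/L$ at all times. The same bound holds for $D_k/U_k$. Consequently
$$M_k:=(1-1/L)(U_k+D_k)-X_k\ln(U_k/D_k)\ \ge\ \varepsilon_0(U_k+D_k).$$

When $U$ is about to increase, the conditional expected increment of $M$ is $1-1/L-U_k\ln(1+1/U_k)\le0$. The case of $D$ is symmetric, and otherwise the expected increment is zero. So $M$ is a supermartingale, and $\sup_k(U_k+D_k)$ is integrable by monotone convergence. An unstopped walk is almost surely unbounded, so $\tau<\infty$ almost surely.

The quantity
$$\tfrac12|X_k|-\gamma\big(D_k\mathbf 1_{\{X_k>0\}}+U_k\mathbf 1_{\{X_k\le0\}}\big)$$
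is at least $(\beta/2-\gamma)L>0$ for $k\ge\tau$. By dominated convergence, its expectation is positive at some time $K\ge1$. Since $\mathbb EX_K=0$, this is (10). Finally, reset $U_0=D_0=0$, keeping $U_1=D_1=L$ and all later values. ∎

*Proof of Theorem 2.* Take the data of Lemma 3. Choose $\eta>0$ such that $(1+2\gamma)\eta K$ is smaller than the gap in (10). Put
$$m_0=\frac{\eta}{L+2\eta},\qquad\varepsilon=\frac{\eta m_0}K,\qquad r=2\lfloor T^{1/K}/2\rfloor.$$

**The fleet.** Divide $[1,r^K]$ recursively into $r$ equal intervals, obtaining a tree of depth $K$. Group the children of each internal node into pairs. Label each pair $(+1,-1)$ or $(-1,+1)$, independently and uniformly. For every such labeling, the labels on the path to a uniformly chosen leaf are independent uniform signs. We use them as the steps of the walk.

A node $V$ of depth $k$ thus determines $x_V=X_k$. If $k<K$, it also determines $a_V=U_{k+1}-U_k$ and $b_V=D_{k+1}-D_k$. For each internal node, the fleet contains the two sessions
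$$\mathcal S(V,a_V+\eta,\eta)\qquad\text{and}\qquad\mathcal S(V,\eta,b_V+\eta).$$
Let $p_t=x_{\{t\}}$ on the leaves, and $p_t=0$ for $t>r^K$. The average of $p$ on $V$ is $x_V$. In particular, $p(\mathcal T)=0$.

**The profile $p$ is not in $\mathcal P_\gamma$.** Let $A=\{t\mid p_t>0\}$. After widening, the first session at $V$ draws at most $(\gamma a_V+(1+2\gamma)\eta)|V\setminus A|$ during $A$, by its lower power bound and its zero total. The second draws at most $(\gamma b_V+(1+2\gamma)\eta)|V\cap A|$, by its upper power bound. Summing over $V$, the widened fleet draws at most
$$r^K\Big(\gamma\,\mathbb E\big[U_K\mathbf 1_{\{X_K\le0\}}+D_K\mathbf 1_{\{X_K>0\}}\big]+(1+2\gamma)\eta K\Big)<r^K\,\mathbb E(X_K)_+=p(A).$$

**A fixed cut rarely excludes $p$.** Fix $B\subseteq\mathcal T$ and let $m_V=|B\cap V|/|V|$. Write $\operatorname{avg}$ for the average over the children $V'$ of $V$. Call $B$ *uncorrelated* if $\operatorname{avg}\big(\mathrm{label}(V')\,m_{V'}\big)\le\varepsilon$ at every internal node.

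Each such average is a sum of $r/2$ independent centered variables of absolute value at most $1/r$. By Hoeffding's inequality and a union bound, $B$ fails to be uncorrelated with probability at most $Te^{-\varepsilon^2r}$. We claim that every uncorrelated set satisfies
$$p(B)\le\sum_nh^n(\mathbf 1_B).\tag{11}$$

By (2), the sessions at $V$ contribute $|V|c_V$ to the right side, where
$$c_V=\min\{(a_V+\eta)m_V,\ \eta(1-m_V)\}+\min\{\eta m_V,\ (b_V+\eta)(1-m_V)\}.$$
Define
$$\Delta_V=\frac1{|V|}\Big(p(B\cap V)-\sum_{W\subseteq V}|W|c_W\Big)-x_Vm_V,$$
the sum being over internal nodes. Then $\Delta_V=0$ at the leaves, and at internal nodes
$$\Delta_V+c_V=\operatorname{avg}\big(\Delta_{V'}+(x_{V'}-x_V)m_{V'}\big).$$

For $V$ of depth $k$, put $u_V=U_k+2\eta k$ and $d_V=D_k+2\eta k$. We prove from the leaves up that
$$\Delta_V\le\min\{(K-k)\varepsilon,\ (u_V-x_V)m_V,\ (d_V+x_V)(1-m_V)\}.\tag{12}$$
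All three terms are nonnegative, so (12) holds at the leaves.

At an internal node, the differences $x_{V'}-x_V$ are either the labels or all zero, and their average is zero. Also $u_{V'}=u_V+a_V+2\eta$ and $d_{V'}=d_V+b_V+2\eta$. The three induction hypotheses therefore bound $\Delta_V+c_V$ by each of
$$(K-k)\varepsilon,\qquad(u_V+a_V+2\eta-x_V)m_V,\qquad(d_V+b_V+2\eta+x_V)(1-m_V).$$
This gives the first bound in (12). For the other two, we distinguish three cases.

- If $m_0<m_V<1-m_0$, then $c_V\ge2\eta m_0\ge K\varepsilon$, so $\Delta_V\le0$.
- If $m_V\le m_0$, then $c_V=(a_V+2\eta)m_V$, which gives the second bound. At the root, this bound is zero and implies the third. Elsewhere, $(d_V+x_V)(1-m_V)\ge\eta\ge K\varepsilon$, so the first bound implies the third.
- The case $m_V\ge1-m_0$ is symmetric.

At the root, (12) gives $\Delta_V\le0$, which is (11).

**Conclusion.** Let $y\in\mathcal C$. The profile $p$ and all vehicle schedules have zero total, so adding a constant to $y$ does not change its cut. We may thus assume $y\ge0$. By (4), the cut holds at $p$ if (11) holds for the at most $T$ nonempty level sets of $y$.

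If $|\mathcal C|\,T^2e^{-\varepsilon^2r}<1$, some labeling makes all these level sets uncorrelated, and then $p\in\mathcal P^{\mathcal C}\setminus\mathcal P_\gamma$. Margin $\gamma$ therefore requires $|\mathcal C|\ge T^{-2}e^{\varepsilon^2r}$. The theorem follows with $\alpha=1/(2K)$. ∎

### B. Quadratically many cuts are necessary

**Proposition 2.** *A template with margin $\gamma$ on fleets of elementary sessions has at least $\lfloor T/4\rfloor\,\lfloor T/(4+8\gamma)\rfloor$ directions.*

*Proof.* Take integers $i,j$ with $T/4\le i\le T/2$ and $1\le j-i\le T/(4+8\gamma)$. We show that the template contains a direction whose value on $\mathcal T$ changes exactly after steps $i$ and $j$. Counting these pairs then gives the bound.

Suppose that it contains none. Let $W_1=[1,i]$, $W_2=[i+1,j]$ and $W_3=[j+1,T]$. Consider the fleet made of $\mathcal S(\mathcal T,1,1)$ and the three sessions $\mathcal S(W_k,R,R)$. Fix a profile $p$ with totals $-T/4$, $T/2$ and $-T/4$ on the three windows.

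If $y\in\mathcal C$ is not constant on some $W_k$, its cut holds at $p$ for large $R$. Any other $y\in\mathcal C$ is a constant plus $c\,\mathbf 1_{[1,t]}$, with $t\in\{i,j\}$. For such a direction,
$$y\cdot p\le|c|\,T/4\le|c|\min(t,T-t)=\sum_nh^n(y).$$
So $p\in\mathcal P^{\mathcal C}$ for large $R$. In any splitting of $p$, however, the session with window $\mathcal T$ must draw $T/2$ during $W_2$. After widening it can draw at most $(1+2\gamma)(j-i)\le T/4$, a contradiction. ∎

In particular, the $4T$ directions of naive aggregation need a margin $\Omega(T)$.

### C. Carrying energy between sessions

For a vehicle that is not a session, $\mathcal P^n_\gamma$ may contain schedules that draw power while it is unplugged. Short templates cannot avoid this, however powerful the chargers are made.

**Proposition 3.** *Let $T\ge3$. Suppose that, for every fleet of vehicles plugged in at two steps each, every $p\in\mathcal P^{\mathcal C}$ splits into schedules that respect the energy bounds and vanish at unplugged steps. Then $|\mathcal C|\ge2^{T-1}-1$.*

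*Proof.* Partition $\mathcal T$ into two nonempty sets $A$ and $A'$. For each pair $i<j$ in the same part, take a vehicle plugged in at $i$ and $j$, with power bounds $\pm1$ and total energy zero. Every permitted splitting has $p(A)=0$. Also, $\sum_nh^n(y)>0$ unless $y$ is constant on both parts.

Suppose that no $y\in\mathcal C$ is constant on $A$ and on $A'$ with two different values. For $i\in A$ and $j\in A'$, a small positive multiple of $\mathbf 1_{\{i\}}-\mathbf 1_{\{j\}}$ then satisfies every cut, a contradiction. Each of the $2^{T-1}-1$ partitions thus needs its own direction. ∎

## VI. CONCLUDING REMARKS

Among templates of polynomial size, the interval template has the best worst-case factor as the horizon grows, namely $\Gamma^*=4.5911\ldots$. Its size is optimal up to a constant. For fleets of sessions, the guarantee preserves all windows and energy requirements. For weekly models with energy carried between sessions, Proposition 3 gives a reason to generate cuts from the data, as is done in [1].

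These are worst-case results, and we have run no numerical experiments. The fleets of Theorem 2 need long horizons, so the loss on real data may be much smaller. Our lower bounds concern directions fixed in advance. We do not know the best factor for polynomially many cuts tailored to the fleet, or for additive descriptions with auxiliary variables.
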